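\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\renewcommand{\Pr}{\operatorname{Prob}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Identifying \ER{} graphs from one exact voltage measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Make every edge of a connected graph on $n$ nodes a unit resistor, drive a unit current between two fixed nodes, and record the exact voltage at every node. We prove that these $n$ numbers determine almost every graph: no other connected graph produces them. More generally, if $\log^{100}n\le np\le n/2$, then with probability tending to one an \ER{} graph of density $p$ is the unique sparsest connected graph that produces its voltages. In this range, the graph can therefore be identified from $2n-3$ resistance distances fixed in advance, or from one column of the Cram\'er--Rao matrix for synchronization of translations. The proof is arithmetic. Its main step shows, in the same range, that the difference of the two terminals generates a subgroup of order $\tau^{1-o(1)}$ in the sandpile group, whose order is the number $\tau$ of spanning trees. The results concern exact data, and we give no efficient algorithm.

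\medskip\noindent
Keywords: resistance distance, \ER{} graphs, inverse problems on networks, synchronization, graph Laplacian, sandpile group, random matrices.
\end{abstract}

\section{Introduction}

Let $G$ be a connected simple graph on $V=\{1,\dots,n\}$, with adjacency matrix $A$ and Laplacian $L=\operatorname{diag}(A\one)-A$. Fix two distinct nodes $s$ and $t$. When a unit current enters at $s$ and leaves at the grounded node $t$, the vector of voltages $z=z(G)$ is the solution of
\begin{equation}\label{eq:volt}
Lz=\be_s-\be_t,\qquad z_t=0,
\end{equation}
where the $\be_v$ are the coordinate vectors. The entry $z_s$ is the resistance distance between $s$ and $t$~\cite{KR}. In general this distance is $R_{uv}=(\be_u-\be_v)^\top L^\dagger(\be_u-\be_v)$, with $L^\dagger$ the pseudoinverse, and
\begin{equation}\label{eq:res}
z_v=\tfrac12\,(R_{st}+R_{tv}-R_{sv}).
\end{equation}
The same quantities govern synchronization of translations. If real unknowns are estimated from their differences along the edges, under independent standard Gaussian noise and with $t$ as an anchor, then the Cram\'er--Rao matrix is the inverse of $L$ with row and column $t$ removed~\cite{BH}. The voltages form its column $s$.

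On random graphs, the approximate values of such quantities say little about the individual graph. Boumal and Cheng~\cite{BC} show that the Kirchhoff index $\sum_{u<v}R_{uv}$ of an \ER{} graph concentrates near $n/p$ when $np\gg\log^6n$. Single resistances are close to the sum of the two inverse degrees~\cite{LRH,Syl}. We ask what the exact values say. Can one experiment~\eqref{eq:volt} reveal the whole network?

Recovery of networks from electrical data has a long history. The full resistance matrix determines $L^\dagger$, and hence the graph. Curtis and Morrow~\cite{CM} treat planar networks for which all boundary experiments are available. Hoskins et al.~\cite{HMMT} study recovery from some of the resistances, and Bennett et al.~\cite{BBNW} ask what can be inferred from a subquadratic number of them. In the continuum, uniqueness from one measurement is a classical question about conductivities of a restricted form~\cite{FI}. Some restriction is needed here too. Equation~\eqref{eq:volt} puts only $n-1$ linear constraints on the conductances, so real conductances on $n$ or more edges are never determined, even if the edges are known. Unit conductances are not always determined either, since an edge between two nodes of equal voltage is invisible.

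We prove that one experiment nevertheless determines almost every graph. For every $p$ with $\log^{100}n\le np\le n/2$, we prove that an \ER{} graph is, with high probability, the unique sparsest connected graph that explains its voltages. The lower limit on $np$ is optimal up to the power of the logarithm, as the graph is disconnected when $np\le(1-\epsilon)\log n$. We know of no earlier theorem that identifies random graphs from one experiment. A result of similar spirit, for different data and for $p=1/2$, is Xiang's theorem that almost all graphs are determined by their generalized spectrum~\cite{Xiang}.

The voltages are rational, and our proof extracts information from their denominators. These are controlled by the sandpile group of $G$~\cite{Biggs}. Wood~\cite{Wood} found the limit law of its Sylow subgroups for fixed $p$. Nguyen and Wood~\cite{NW} handled all primes simultaneously for $p=1/2$ and found the limiting probability that the group is cyclic. Brandfonbrener et al.~\cite{Two} studied when the difference of two nodes generates the group, and made conjectures for random graphs. We need to control this particular element at all primes, and in sparse graphs.

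\section{Contribution}

From now on, $G$ is an \ER{} graph: the $A_{uv}$ with $u<v$ are independent Bernoulli variables with mean $p=p_n$. The terminals $s,t$ are fixed before $G$ is drawn. We put $d=np$, use natural logarithms, and take $n$ large. All statements are made under the following assumption, whose exponent we have not optimized.

\begin{assumption}\label{assu}
$\log^{100}n\le d\le n/2$.
\end{assumption}

We say that an event is \emph{very likely} if its probability is $1-O(n^{-10})$. Three scales appear in the proofs:
\[
\sigma_k=\lceil p^{-1}\log^kn\rceil,\qquad k=2,4,6.
\]
All three are $o(n)$.

The plan is as follows. If two typical graphs have the same voltages $z$, the difference $\Delta$ of their Laplacians satisfies $\Delta z=0$. We show that the denominators of $z$ are so large that $\Delta$ must have low rank. A nonzero difference of low rank has a nonzero row with few nonzero entries. Such a row is a short linear relation among the voltages, and we exclude these by reducing modulo one large prime.

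The first lemma collects the properties of typical graphs that we use. Consider an $n\times n$ integer matrix $M$ with diagonal entries in $[-n,n]$ and all other entries in $\{0,\pm1\}$. Let $\nu(M)$ count its nonzero off-diagonal entries. We say that $M$ has \emph{complexity at most $k$} if one can choose rows forming a basis of its row space, and columns forming a basis of its column space, with at most $k$ nonzero entries in total.

\begin{lemma}\label{lem:typ}
The following are very likely.
\begin{enumerate}
\item[(a)] $\opnorm{L-\E L}\le5\sqrt{d\log n}$.
\item[(b)] For every $S\subset V$ with $|S|\ge\sigma_2$, fewer than $\sigma_2$ nodes outside $S$ have a number of neighbors in $S$ that lies outside $[p|S|/2,\,3p|S|/2]$.
\item[(c)] For all $X,Y\subset V$, we have $\sum_{u\in X,v\in Y}A_{uv}\le4p|X||Y|+2(|X|+|Y|)\log^2n$.
\item[(d)] For every integer $k\ge1$ and every $M$ of complexity at most $k$,
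\[
\Big|\sum_{u\ne v}M_{uv}(A_{uv}-p)\Big|\le\sqrt{k\,\nu(M)}\,\log n.
\]
\end{enumerate}
\end{lemma}

Part (a) is~\cite[Lemma~2]{BC}. Since $\E L$ equals $d$ times the orthogonal projector onto $\one^\perp$, it implies that $G$ is connected and that $\opnorm{L^\dagger}\le2/d$. By the matrix-tree theorem, it also implies that the number $\tau$ of spanning trees satisfies $\log\tau=(1+o(1))\,n\log d$.

The second lemma bounds the number of solutions of Kirchhoff's equations modulo a prime $q$, which may be much larger than any power of $n$. Let $\mathcal X_q$ be the space $\F_q^V$ modulo constant vectors. It has $q^{n-1}$ elements.

\begin{lemma}\label{lem:mod}
For every prime $q\le\exp(d^{1/5})$, every fixed $\mathcal Y\subset\mathcal X_q\setminus\{0\}$ and every fixed $g\in\F_q^V$,
\[
\E\,\#\{x\in\mathcal Y: Lx=g\}\le\frac{|\mathcal Y|}{q^{n-1}}+e^{-d/20}.
\]
\end{lemma}

The prime factors of $\tau$ can be far beyond this range. To treat all of them, let $\T=\R/\Z$ and, for connected $G$, define
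\[
K=\{x\in\T^V: Lx=0\}\,/\,\{\text{constant vectors}\}.
\]
Let $\Z_0^V$ be the lattice of integer vectors with sum zero. The map $a\mapsto L^\dagger a$ induces an isomorphism from the sandpile group $\Z_0^V/L\Z^V$ onto $K$, so $|K|=\tau$. A \emph{level set} of $x\in K$ is a maximal set of nodes on which $x$ is constant.

\begin{lemma}\label{lem:level}
There is an absolute constant $c_0\in(0,1/48]$ for which it is very likely that $G$ is connected and the following hold.
\begin{enumerate}
\item[(a)] Every level set of every nonzero $x\in K$ has at most $(1-c_0)n$ nodes.
\item[(b)] If the order of $x\in K$ is a prime power and is at least $n^2$, then every level set of $x$ has fewer than $\sigma_6$ nodes.
\end{enumerate}
\end{lemma}

The lowest common denominator of the voltages is the order of $\be_s-\be_t$ in the sandpile group, so it divides $\tau$. Our first theorem says that it is nearly as large as possible.

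\begin{theorem}[Denominators]\label{thm:den}
Under Assumption~\ref{assu}, with probability $1-O(1/\log n)$, the graph $G$ is connected and $\be_s-\be_t$ generates a subgroup of index at most $\exp(p^{-1}\log^8n)$ in its sandpile group. In particular, the lowest common denominator of $z(G)$ is $\tau^{1-o(1)}$ with that probability.
\end{theorem}

For $p=1/2$, the results of~\cite{NW} give a sharper bound on the index of the largest cyclic subgroup. Theorem~\ref{thm:den} specifies the generator and reaches polylogarithmic degrees. It leads to our main result.

\begin{theorem}[Identification]\label{thm:main}
Under Assumption~\ref{assu}, the following holds with probability $1-O(1/\log n)$. The graph $G$ is connected, and every connected graph $H\ne G$ on $V$ with $z(H)=z(G)$ has strictly more edges than $G$. If $p=1/2$, there is no such graph $H$ at all.
\end{theorem}

Here is what the theorems give in the dense and in the sparse regime.

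\begin{example}[almost all graphs]
Take $p=1/2$. All but a fraction $O(1/\log n)$ of the graphs on $V$ are determined among connected graphs by one experiment. The voltages are very likely distinct (Section~\ref{sec:main}), and the terminals carry the largest and the smallest one. So the unlabeled set of voltages determines almost every graph up to isomorphism.

By~\eqref{eq:res}, the $2n-3$ resistances that involve $s$ or $t$ also determine almost every graph. This number is optimal up to a factor $O(\log n)$. Indeed, a resistance is a ratio of two positive integers that are at most $n^n$, so $k$ queries, even adaptive ones, identify at most $n^{2nk}$ graphs. This forces $k\ge(1/4-o(1))\,n/\log_2n$.
\end{example}

\begin{example}[vanishing density]
Take $p=n^{-1+\alpha}$ with $0<\alpha<1$. With high probability, the sandpile group has order $n^{(\alpha+o(1))n}$, and $\be_s-\be_t$ generates a subgroup of index at most $\exp(n^{1-\alpha}\log^8n)$. Choosing the sparsest connected graph that satisfies~\eqref{eq:volt} then recovers all of the roughly $n^{1+\alpha}/2$ edges, with high probability and without knowledge of $p$.
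\end{example}

For synchronization on a random measurement graph satisfying Assumption~\ref{assu}, this means that one column of the Cram\'er--Rao matrix identifies the graph with high probability. It thereby identifies all the other columns and the exact Kirchhoff index.

Theorem~\ref{thm:main} has three limitations. It provides no efficient algorithm. For $p<1/2$, it does not exclude denser graphs with the same voltages. Finally, it needs precise data. Distinct candidates for a voltage differ by at least $n^{-2n}$, so $O(n\log n)$ bits per node are enough; for $p=1/2$, counting shows that about $n/2$ bits per node are necessary.

We prove the three lemmas and then the two theorems, in that order.

\paragraph{Further notation}
Implied constants are absolute, and $\avg$ denotes a uniform average. For a prime $\ell$, $\val_\ell$ is the $\ell$-adic valuation. For an abelian group $\Gamma$, $\Gamma[m]$ is the subgroup killed by $m$. We identify $\T[\ell]$ with $\F_\ell$. A nonzero integer of absolute value at most $n^n$ has at most $n^2$ prime factors.

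Put $\psi(\theta)=1-\cos2\pi\theta$ for $\theta\in\T$. Its average over any nontrivial finite subgroup of $\T$ is $1$. If $\xi$ is Bernoulli with mean $\gamma$, then
\begin{equation}\label{eq:psi}
\big|\E e^{2\pi i\xi\theta}\big|\le e^{-\gamma(1-\gamma)\psi(\theta)},
\qquad\text{and also}\qquad
\psi(\theta_1+\dots+\theta_h)\le h\sum_{i=1}^h\psi(\theta_i).
\end{equation}
We use Kneser's theorem~\cite[Ch.~4]{Nat} in the following form. Let $U,U'$ be subsets of a finite abelian group with $0\in U'$, and suppose that $U$ contains every sum of $h$ elements of $U'$. Then
\begin{equation}\label{eq:kneser}
|U'|\le1+|U|/h,\quad\text{unless $U$ contains a nontrivial subgroup.}
\end{equation}

\section{Proof of Lemma~\ref{lem:typ} about typical graphs}

Boumal and Cheng~\cite[Lemma~2]{BC} prove that (a) fails with probability at most $3.01/n^{11}$ when $np\gg\log^6n$ and $n$ is large.

For (b), Chernoff's bound shows that a given node outside $S$ is exceptional with probability at most $2e^{-p|S|/12}$, independently of the other such nodes. A union bound over $S$ and over $\sigma_2$ exceptional nodes bounds the failure probability by
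\[
\sum_{k\ge\sigma_2}n^k(2n)^{\sigma_2}e^{-p\sigma_2k/12}\le\sum_{k\ge1}(2n)^{2k}e^{-k\log^2n/12}=O(n^{-10}).
\]

For (c), the sum is at most twice the number of edges with one end in $X$ and the other in $Y$. This number is binomial with some mean $\mu\le p|X||Y|$, and it exceeds $2\mu+y$ with probability at most $e^{(e-1)\mu-2\mu-y}\le e^{-y}$. Take $y=(|X|+|Y|)\log^2n$ and sum over nonempty $X$ and $Y$.

Part (d) uses the counting idea of Golovnev, Regev and Weinstein~\cite{GRW}. If $I$ indexes a row basis and $J$ a column basis of $M\neq0$, then $M_{IJ}$ is invertible and $M=M_{VJ}M_{IJ}^{-1}M_{IV}$. So $M$ is determined by the positions and values of the nonzero entries in the two bases, and at most $n^{4k}$ matrices have complexity at most $k$. For each of them, $\sum_{u<v}(M_{uv}+M_{vu})^2\le2\nu(M)$. Hoeffding's inequality then bounds the failure probability for this matrix by $2e^{-k\log^2n}$. Summing over $M$ and $k$ finishes the proof.

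\section{Proof of Lemma~\ref{lem:mod} about equations modulo a prime}

We expand in characters, as in~\cite{Wood}. The large terms are counted with small containers, an approach inspired by~\cite{FJLS,CMMM}. In this section, $\psi(a)$ stands for $\psi(a/q)$ when $a\in\F_q$. For $x,y\in\mathcal X_q$, put
\[
Q(x,y)=\avg_{u,v\in V}\psi\big((x_u-x_v)(y_u-y_v)\big),\qquad W(x,y)=e^{-dn\,Q(x,y)/4}.
\]
We may assume that $g$ has sum zero, since otherwise there are no solutions. We have $y^\top Lx=\sum_{u<v}A_{uv}(x_u-x_v)(y_u-y_v)$ and $p(1-p)\ge p/2$. Fourier inversion and~\eqref{eq:psi} therefore give
\[
\Pr[Lx=g]\le q^{-(n-1)}\sum_{y\in\mathcal X_q}W(x,y).
\]
The term $y=0$ equals $1$, so it suffices to prove
\begin{equation}\label{eq:W}
\sum_{x\ne0,\;y\ne0}W(x,y)\le q^{n-1}e^{-d/20}.
\end{equation}
Set
\[
\Lambda=d^{1/5},\qquad\beta=\frac1{32\Lambda},\qquad\eta=\frac{12\Lambda}{d}.
\]
Then $\log q\le\Lambda$, $\log n\le\Lambda$ and $\eta=o(\beta^2)$. We split the pairs into three classes.

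\paragraph{One vector is nearly constant}
Suppose that $y$ has a representative whose support $B$ has size $b$, with $1\le b\le\beta n$. Then
\[
W(x,y)\le\prod_{u\in B}\exp\Big(-\frac p2\sum_{v\notin B}\psi\big(y_u(x_u-x_v)\big)\Big).
\]
Let $x$ be uniform in $\F_q^V$. For fixed $u\in B$, the elements $y_u(x_u-x_v)$ with $v\notin B$ are independent and uniform. The function $\psi$ has values in $[0,2]$ and mean $1$. By H\"older's inequality and convexity,
\[
\avg_xW(x,y)\le\Big(\avg_{a\in\F_q}e^{-pb\psi(a)/2}\Big)^{n-b}\le\Big(\frac{1+e^{-pb}}2\Big)^{n-b}\le e^{-\min(db,n)/8}.
\]
For given $b$, there are at most $(nq)^b\le e^{2\Lambda b}\le e^{\min(db,n)/16}$ such vectors $y$. By symmetry, the pairs in which $x$ or $y$ takes one value at least $(1-\beta)n$ times contribute at most $2n\,q^{n-1}e^{-d/16}$ to~\eqref{eq:W}.

\paragraph{The average $Q$ is large}
The pairs with $Q(x,y)\ge\eta$ contribute at most $q^{2n}e^{-3\Lambda n}\le e^{-n}$.

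\paragraph{The remaining pairs}
We show that at most $q^{n-1}e^{-n}$ pairs remain. As $W\le1$, this proves~\eqref{eq:W}.

Take such a pair. Since $Q(x,y)<\eta$, we can subtract the values at a suitable node to obtain representatives with $\avg_v\psi(x_vy_v)<\eta$. Both have more than $\beta n$ nonzero entries.

Suppose first that $q<200$. As $\psi(a)\ge q^{-2}$ for $a\ne0$, at most $q^2\eta n$ nodes have $x_vy_v\ne0$. So each of the sets $\{v:x_v\ne0=y_v\}$ and $\{v:y_v\ne0=x_v\}$ has at least $\beta n/2$ nodes. The pairs of nodes between these sets give $Q(x,y)\ge\beta^2/(4q^2)>\eta$, a contradiction. We may thus assume $q\ge200$.

Put $\zeta_v=(x_v,y_v)\in\F_q^2$, and consider the nondegenerate bilinear form $[(a,b),(a',b')]=ab'+a'b$. We have $[\zeta_u,\zeta_v]=x_uy_u+x_vy_v-(x_u-x_v)(y_u-y_v)$. By~\eqref{eq:psi}, the function
\[
N(\zeta)=\avg_u\psi([\zeta_u,\zeta])\qquad\text{satisfies}\qquad\avg_vN(\zeta_v)\le9\eta.
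\]
Let $h=10^5$, $\lambda=\beta/8$ and $\lambda'=\lambda/h^2$. By Hoeffding's inequality and a union bound over $\F_q^2$, there are nodes $u_1,\dots,u_k$, with $k=O(\Lambda^3)$ independent of the pair, such that $\widetilde N(\zeta)=\avg_i\psi([\zeta_{u_i},\zeta])$ is within $\lambda'/2$ of $N(\zeta)$ for every $\zeta$. Define
\[
U=\{\zeta:\widetilde N(\zeta)\le\lambda\},\qquad U'=\{\zeta:\widetilde N(\zeta)\le\lambda'\}.
\]
By~\eqref{eq:psi}, $U$ contains all sums of $h$ elements of $U'$. Also, $N\le2\lambda$ on $U$. By Markov's inequality, $\zeta_v\in U'$ for all but a fraction $18\eta/\lambda'\le\lambda$ of the nodes.

We now find a set $C\subset\F_q^2$ with $|C|\le q/100$ that contains $\zeta_v$ for all but $4\lambda n$ nodes. There are three cases.
\begin{enumerate}
\item Suppose that $|U|>400q$. Let $C$ consist of the $\zeta$ with $\avg_{\zeta'\in U}\psi([\zeta,\zeta'])\le1/2$. Parseval's identity gives $|C|\le4q^2/|U|\le q/100$. Since $N\le2\lambda$ on $U$, Markov's inequality shows that at most $4\lambda n$ nodes have $\zeta_v\notin C$.

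\item Suppose that $|U|\le400q$ and that $U$ contains no nontrivial subgroup. Take $C=U'$. By~\eqref{eq:kneser}, $|C|\le1+400q/h\le q/100$.

\item Otherwise $U$ contains a line $\F_q\zeta^*$. The average of $N$ over this line is the fraction of nodes with $[\zeta_u,\zeta^*]\ne0$. Hence $\zeta_u$ lies on the line $P=\{\zeta:[\zeta,\zeta^*]=0\}$ for all but $2\lambda n$ nodes. As $2\lambda<\beta$, the line $P$ is not a coordinate axis. Since $q$ is odd, the form is then nondegenerate on $P$. At least $(\beta-2\lambda)n=6\lambda n$ nodes have $\zeta_u\in P\setminus\{0\}$, so the average of $N$ over $P$ is at least $6\lambda$. Thus $P\not\subset U$. Take $C=P\cap U'$, which misses at most $3\lambda n$ nodes. Applying~\eqref{eq:kneser} in $P$ gives $|C|\le1+q/h\le q/100$.
\end{enumerate}
The values $\zeta_{u_1},\dots,\zeta_{u_k}$ determine $U$ and $U'$, and so leave at most $q+3$ possibilities for $C$. Choose these values, then $C$, then the exceptional nodes, and then all the $\zeta_v$. The number of remaining pairs is at most
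\[
q^{2k}(q+3)\cdot2^n\cdot q^{8\lambda n}\cdot(q/100)^n\le q^{n-1}e^{-n},
\]
because $q^{8\lambda n}\le e^{n/32}$ and $k\log q=O(d^{4/5})=o(n)$. This completes the proof.

\section{Proof of Lemma~\ref{lem:level} about level sets}

A union bound over all primes up to $n^n$ is too costly. In each argument below we first reveal enough of the graph to determine a nonzero integer that every relevant prime divides. This is the watch list method of~\cite{NP}, in a simple form.

\paragraph{Nearly constant elements}
Suppose that (a) fails for a connected $G$. Subtract a constant and pass to a multiple of prime order $\ell$. We obtain a set $B$ of size $b$, with $1\le b\le c_0n$, and a nowhere zero vector in $\F_\ell^B$ that is annihilated by all the rows $(A_{vw})_{w\in B}$ with $v\notin B$. Fix $B$ and put $\theta=\min(pb,1)/8$.

Over any field, a given nowhere zero vector has nonzero product with a random row with probability at least $\theta$. To see this, set aside $b_0=\min(b,\lfloor1/(2p)\rfloor)$ entries of the row and reveal the others. If the partial product is nonzero, it suffices that all $b_0$ entries vanish, which has probability at least $1/2$. If it is zero, it suffices that exactly one entry equals $1$, which has probability at least $pb_0/2\ge\theta$.

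Fix a field and reveal $\lceil n/3\rceil$ rows one by one. While their common kernel contains a nowhere zero vector, the next row lowers its dimension with probability at least $\theta$. If such a vector survives, the dimension has dropped fewer than $b$ times. Since $b\le n\theta/6$, Chernoff's bound shows that this has probability at most $e^{-n\theta/24}$.

Take two disjoint sets of $\lceil n/3\rceil$ nodes outside $B$. Apply the last bound to the first set, over $\Q$. If the rational kernel has no nowhere zero vector, then some coordinate $w$ vanishes on all of it. In other words, deleting column $w$ lowers the rank. Fix a nonzero minor of maximal size; its absolute value is at most $n^n$. Modulo a prime that does not divide this minor, deleting column $w$ still lowers the rank, so the kernel has no nowhere zero vector. For the at most $n^2$ other primes, apply the bound to the second set of rows, which is independent of the first. Altogether, the probability that $G$ is connected and (a) fails is at most
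\[
\sum_{1\le b\le c_0n}\binom nb(n^2+1)\,e^{-\min(db,n)/192}.
\]
This is $O(n^{-10})$ if $c_0$ is small enough. By Lemma~\ref{lem:typ}(a), part (a) follows.

\paragraph{Revealing the edges at a level set}
For nonempty $S\subset V$, let
\[
K_S=\{x\in\T^V:\ x_v=0\text{ for }v\in S,\ (Lx)_v=0\text{ for }v\notin S\}.
\]
If $G$ is connected, the order of $K_S$ is the principal minor of $L$ on $V\setminus S$, which lies in $[1,n^n]$. In all conditional estimates below, we discard the outcomes in which this minor is zero.

The group $K_S$ does not depend on how the edges arriving in $S$ are shared among its nodes. We exploit this with a version of the neighbor reshuffling of~\cite{NW}. List $S$ in increasing order as $v_1,v_2,\dots$ and put $S_i=\{v_i,v_{i+1},\dots\}$. Let $\mathcal F_i$ be the $\sigma$-field generated by
\begin{itemize}
\item the edges that do not meet $S$;
\item the number of neighbors in $S$ of each $w\notin S$;
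\item the entries $A_{v_jw}$ with $j<i$ and $w\notin S$.
\end{itemize}
Then $K_S$ is determined by $\mathcal F_1$. Given $\mathcal F_i$, the neighborhoods in $S_i$ of the nodes $w\notin S$ are independent uniform subsets of known sizes. So the entries $A_{v_iw}$, $w\notin S$, are conditionally independent, and the mean of $A_{v_iw}$ is the fraction of $S_i$ adjacent to $w$.

Call $w\notin S$ \emph{good} at step $i$ if this mean lies in $[p/2,3p/2]$. Call step $i$ \emph{regular} if fewer than $\sigma_2$ nodes outside $S$ are not good. Regularity is determined by $\mathcal F_i$. Under Lemma~\ref{lem:typ}(b), every step with $|S_i|\ge\sigma_2$ is regular. For $x$ vanishing on $S$, the equation $(Lx)_{v_i}=0$ reads
\begin{equation}\label{eq:row}
\sum_{w\notin S}A_{v_iw}\,x_w=0.
\end{equation}

\paragraph{A bound on the ranks}
We claim that it is very likely that
\begin{equation}\label{eq:rank}
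\dim_{\F_\ell}K_S[\ell]<4\sigma_4\quad\text{for all primes $\ell$ and all $S$ with }|S|=\sigma_6.
\end{equation}
Suppose that~\eqref{eq:rank} fails for $S$ and $\ell$. Choose $S'\subset V\setminus S$ with $|S'|=2\sigma_4$ such that the restriction map $K_S[\ell]\to\F_\ell^{S'}$ is onto. The space $Y=K_{S\cup S'}[\ell]$ contains the kernel of this map, so $\dim Y\ge2\sigma_4$. For $x\in Y$ and $x'\in K_S[\ell]$, the symmetry of $L$ gives, over $\F_\ell$,
\[
0=x^\top Lx'=\sum_{v\in S'}x'_v\,(Lx)_v .
\]
Hence $(Lx)_v=0$ for all $x\in Y$ and all $v\in S'$.

Fix $S$ and $S'$, and reveal the edges at $S'$ in the way just described. The group $K_{S\cup S'}$ is known from the start, and at most $n^2$ primes divide its order. Fix one for which $\dim Y\ge2\sigma_4$. We use Odlyzko's argument~\cite{Odl}. At a regular step, there are $\sigma_4$ good nodes such that the restriction of $Y$ to these nodes is onto. Given the other entries of the row, at most one choice of these $\sigma_4$ entries annihilates $Y$. So the row annihilates $Y$ with conditional probability at most $(1-p/2)^{\sigma_4}$; here we used $3p/2\le1-p/2$.

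Under Lemma~\ref{lem:typ}(b), the first $\sigma_4$ steps are regular. The probability that the properties in Lemma~\ref{lem:typ} hold and~\eqref{eq:rank} fails is therefore at most
\[
n^{\sigma_6+2\sigma_4+2}\,e^{-p\sigma_4^2/2}\le\exp\Big(\frac{O(\log^7n)-\frac12\log^8n}{p}\Big)=O(n^{-10}).
\]

\paragraph{One equation}
Let $m\ge n^2$ and $1\le k\le n$. Call $x\in\T^V$ \emph{$(m,k)$-spread} if it has order $m$, takes each value at most $k$ times, and each of its nonzero multiples has at least $c_0n$ nonzero entries. Put $\delta=k/n$ and $h=\lfloor d^{1/4}\rfloor$. Let $|S|=\sigma_6$, and let $x$ be an $(m,k)$-spread vector that vanishes on $S$ and is determined by $\mathcal F_i$. We claim that, if step $i$ is regular,
\begin{equation}\label{eq:halasz}
\Pr\big[\text{\eqref{eq:row} holds}\mid\mathcal F_i\big]\le10\,\delta/h.
\end{equation}
The proof follows Hal\'asz~\cite{Hal}. Let $V'$ be the set of good nodes, so that $|V'|\ge(1-c_0/2)n$. For $j\in\Z/m\Z$, put $f(j)=\avg_{w\in V'}\psi(jx_w)$. The entry of a good node has variance at least $p/8$. By Fourier inversion and~\eqref{eq:psi}, the probability in~\eqref{eq:halasz} is at most $\avg_je^{-df(j)/16}$.

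Let $U=\{j:f(j)\le c_0/4\}$ and $U'=\{j:f(j)\le c_0/(4h^2)\}$. By~\eqref{eq:psi}, $U$ contains all sums of $h$ elements of $U'$. The average of $f$ over the subgroup generated by $j\ne0$ is the fraction of $w\in V'$ with $jx_w\ne0$, which is at least $c_0/2$. So $U$ contains no nontrivial subgroup. Moreover, by Parseval's identity,
\[
\frac{|U|}4\le\sum_j\Big|\avg_{w\in V'}e^{2\pi ijx_w}\Big|^2\le\frac{mk}{|V'|}\le2\delta m.
\]
Now~\eqref{eq:kneser} gives $|U'|\le1+8\delta m/h$. The probability is thus at most
\[
\frac1m+\frac{8\delta}h+\exp\Big(-\frac{c_0d}{64h^2}\Big).
\]
The first and last terms are each at most $n^{-2}\le\delta/h$, which proves~\eqref{eq:halasz}.

\paragraph{Elements of large order}
For a prime $\ell$, let $m_\ell$ be the smallest power of $\ell$ that is at least $n^2$. Let $\mathcal A$ be the very likely event that the properties in Lemma~\ref{lem:typ}, part (a) of the present lemma, and~\eqref{eq:rank} all hold. For $|S|=\sigma_6$ and $k\ge\sigma_6$, let $\mathcal B(S,k)$ be the event that $\mathcal A$ holds and that, for some prime $\ell$, an $(m_\ell,k)$-spread vector in $K_S$ satisfies~\eqref{eq:row} for every $i$.

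Suppose that $\mathcal A$ holds and (b) fails. Passing to a multiple only merges level sets, so some $x\in K$ of order $m_\ell$ has a largest level set of size $k\ge\sigma_6$. The representative of $x$ that vanishes on this set is $(m_\ell,k)$-spread, by (a). So $\mathcal B(S,k)$ occurs for at least $\binom k{\sigma_6}$ sets $S$. Since $\binom n{\sigma_6}/\binom k{\sigma_6}\le(en/k)^{\sigma_6}$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr[\mathcal A\text{ holds and (b) fails}]\le\sum_{k=\sigma_6}^n\Big(\frac{en}k\Big)^{\sigma_6}\max_S\Pr[\mathcal B(S,k)].
\end{equation}

Fix $S$ and $k$. Condition on $\mathcal F_1$, and fix one of the at most $n^2$ primes $\ell$ dividing $|K_S|$. Let $Y_i$ be the subgroup of $K_S[m_\ell]$ that satisfies the first $i-1$ equations~\eqref{eq:row}. Call step $i$ \emph{idle} if it is regular, $Y_i$ contains an $(m_\ell,k)$-spread vector, and $Y_{i+1}=Y_i$. By~\eqref{eq:halasz}, step $i$ is idle with probability at most $10\delta/h$ given $\mathcal F_i$.

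If $\mathcal B(S,k)$ occurs through the prime $\ell$, then the first $\lceil0.95\sigma_6\rceil$ steps are regular and every $Y_i$ contains a spread vector. By~\eqref{eq:rank}, the number of strict inclusions $Y_{i+1}\subsetneq Y_i$ is at most
\[
\log_\ell|K_S[m_\ell]|\le4\sigma_4(2\log_2n+1)=o(\sigma_6).
\]
So at least $0.9\sigma_6$ steps are idle. Summing over the possible sets of idle steps,
\[
\Pr[\mathcal B(S,k)]\le n^2\,2^{\sigma_6}(10\delta/h)^{0.9\sigma_6}.
\]
Since $\delta\ge\sigma_6/n\ge1/d$, we have
\[
(2e/\delta)(10\delta/h)^{0.9}=O(\delta^{-0.1}h^{-0.9})=O(d^{-1/8}).
\]
The right side of~\eqref{eq:markov} is therefore at most $n^3e^{-\sigma_6}=O(n^{-10})$. This proves (b).

\section{Proof of Theorem~\ref{thm:den} about the denominators}\label{sec:den}

Let $G$ be connected. Write $K\cong\bigoplus_{i=1}^{n-1}\Z/\mu_i\Z$, with $\mu_{i+1}$ dividing $\mu_i$. For $a,b\in\Z_0^V$, put $\ip ab=a^\top L^\dagger b$. In the basis $(\be_w-\be_v)_{w\ne v}$, the Gram matrix of this form is the inverse of $L$ with row and column $v$ removed. By the Smith normal form, its entries generate the group $\mu_1^{-1}\Z$, and its $2\times2$ minors generate $(\mu_1\mu_2)^{-1}\Z$.

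We identify a pair of nodes $f=\{u,v\}$ with the vector $\be_u-\be_v$; the sign will not matter. Let $o_f$ be the order of this vector in the sandpile group. The numbers $\ip fb$, $b\in\Z_0^V$, include $\ip f{L\be_u}=1$, and they form the group $o_f^{-1}\Z$. Hence $o_f$ is also the order of the character $x\mapsto x_u-x_v$ of $K$. Its kernel
\[
I_f=\{x\in K:x_u=x_v\}\qquad\text{has order}\qquad|I_f|=\frac\tau{o_f}=\frac{\mu_1}{o_f}\,\mu_2\mu_3\cdots\mu_{n-1}.
\]
We must bound $|I_f|$ for $f=\{s,t\}$. Lemma~\ref{lem:level} will control the factor $\mu_1/o_f$ directly. To control the other factors, we add an edge.

\paragraph{Adding an edge}
Let $f=\{u,v\}$ be a non-edge, and mark with a prime the quantities that belong to $G+f$. We claim that, for every prime $\ell$,
\begin{equation}\label{eq:add}
\ell\mid\mu_2\ \text{ and }\ \ell\nmid\mu_1/o_f\quad\Longrightarrow\quad\val_\ell(\mu_1'/o_f')=\val_\ell(\mu_2).
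\end{equation}
Put $\rho=1+\ip ff$. The Sherman--Morrison formula gives
\[
\rho\,\ip ab'=\ip ab+D(a,b),\qquad D(a,b)=\ip ff\ip ab-\ip af\ip fb.
\]
Taking $a=f$ shows that $o_f'=\rho\,o_f$.

Let $(g_{ij})$ be $\mu_1$ times the Gram matrix above, with $f$ as the first basis vector. This is a symmetric integer matrix, and $\ell$ does not divide its whole first row. The values of $\mu_1^2D$ on the basis are the minors $g_{11}g_{ij}-g_{1i}g_{1j}$. One of these has the least valuation among all $2\times2$ minors, as we now check. If $\ell\mid g_{11}$, choose $i$ with $\ell\nmid g_{1i}$; then $g_{11}g_{ii}-g_{1i}^2$ has valuation zero. If $\ell\nmid g_{11}$, clear the first row and column by operations that are invertible over the $\ell$-adic integers. The entries of the remaining block are the listed minors divided by $g_{11}$, so the listed minors generate the ideal of all $2\times2$ minors.

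The least valuation of $D(a,b)$ is therefore $-\val_\ell(\mu_1\mu_2)$. As $\ell\mid\mu_2$, this is strictly below the valuation of every $\ip ab$. It follows that $\val_\ell(\mu_1'/\rho)=\val_\ell(\mu_1\mu_2)$. Since $\rho=o_f'/o_f$ and $\val_\ell(o_f)=\val_\ell(\mu_1)$, we obtain~\eqref{eq:add}.

Also, $I_f$ is the same group for $G$ and for $G+f$. Hence
\begin{equation}\label{eq:divides}
\tau/\mu_1\ \text{ divides }\ \tau'.
\end{equation}

\paragraph{Three contributions}
Recall that $m_\ell$ is the smallest power of $\ell$ that is at least $n^2$. Call $f$ \emph{$\ell$-degenerate} if $m_\ell$ divides $\mu_1/o_f$. With sums over primes, define
\begin{gather*}
\Phi(G,f)=\sum_{\ell:\ f\text{ is $\ell$-degenerate}}\val_\ell(\tau)\log\ell,\qquad
\Psi(G)=\sum_{\ell:\ m_\ell\mid\mu_2}\val_\ell(\tau/\mu_1)\log\ell,\\
\Theta(G)=2\log n\sum_{\ell<n^2}\dim K[\ell].
\end{gather*}
Set all three to zero if $G$ is disconnected. A power of $\ell$ below $m_\ell$ is less than $n^2$. So whenever the $\ell$-part of one of the factors $\mu_1/o_f,\mu_2,\mu_3,\dots$ is not accounted for by $\Phi$ or $\Psi$, it is less than $n^2$. At most $\dim K[\ell]$ of these factors are divisible by $\ell$. Thus, for connected $G$,
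\begin{equation}\label{eq:three}
\log|I_f|\le\Phi(G,f)+\Psi(G)+\Theta(G).
\end{equation}

Lemma~\ref{lem:mod} with $g=0$ applies to all $\ell<n^2$. Since $r\le(\ell^r-1)/(\ell-1)$ for integers $r\ge0$, it gives
\[
\E\,\Theta\le2\log n\sum_{\ell<n^2}\frac2{\ell-1}=O(\log^2n).
\]

Let $\mathcal G$ be the very likely event that the conclusions of Lemmas~\ref{lem:typ} and~\ref{lem:level} hold. Suppose that $m_\ell\mid\mu_1$, and fix $x\in(\mu_1/m_\ell)K$ of order $m_\ell$. If $f$ is $\ell$-degenerate, then $o_f$ divides $\mu_1/m_\ell$, so $f$ lies within a level set of $x$. On $\mathcal G$, Lemma~\ref{lem:level}(b) shows that at most $n\sigma_6/2$ pairs are $\ell$-degenerate. Applying Lemma~\ref{lem:typ}(c) to each level set shows that $O(n\log^6n)$ edges are $\ell$-degenerate. The event $\mathcal G$ is invariant under relabeling, and $\log\tau\le(n-1)\log n$ for every connected graph. Therefore
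\begin{equation}\label{eq:Phi}
\E\big[1_{\mathcal G}\,\Phi(G,\{s,t\})\big]\le\sigma_6\log n,\qquad
\E\sum_{f\in G}\Phi(G,f)=O(n^2\log^7n),
\end{equation}
where $f\in G$ means that $f$ is an edge. In the second bound, the complement of $\mathcal G$ contributes $o(1)$.

It remains to bound $\Psi$. Assume $\mathcal G$, let $m_\ell\mid\mu_2$, and fix a nonzero $x\in(\mu_1/\ell)K$. By Lemma~\ref{lem:level}(a), we can split $V$ into two unions of level sets of $x$, each with at least $c_0n$ nodes. By Lemma~\ref{lem:typ}(b), at least $c_0^2n^2/8$ non-edges $f$ join the two parts. For each of them $x\notin I_f$, and so $\ell\nmid\mu_1/o_f$. By~\eqref{eq:add}, $f$ is $\ell$-degenerate in $G+f$. Together with~\eqref{eq:divides}, this gives
\[
\frac{c_0^2n^2}8\,1_{\mathcal G}\,\Psi(G)\le\sum_{f\notin G}\Phi(G+f,f).
\]
The expectation of the right side equals $\frac{1-p}p\,\E\sum_{f\in G}\Phi(G,f)$. By~\eqref{eq:Phi}, $\E[1_{\mathcal G}\Psi]=O(p^{-1}\log^7n)$.

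Inserting the three estimates into~\eqref{eq:three} yields
\[
\E\big[1_{\mathcal G}\log|I_{\{s,t\}}|\big]=O(p^{-1}\log^7n).
\]
Markov's inequality now gives the bound on the index. The last statement of the theorem follows because $p^{-1}\log^8n=o(n)$, while $\log\tau=(1+o(1))\,n\log d$ on $\mathcal G$.

\section{Proof of Theorem~\ref{thm:main} about identification}\label{sec:main}

\paragraph{There are no short relations}
A \emph{short relation} is an equality
\begin{equation}\label{eq:short}
\sum_{w\in B}\epsilon_w(z_v-z_w)=0,\qquad v\notin B,\quad1\le|B|\le\log^{15}n,\quad\epsilon_w\in\{\pm1\}.
\end{equation}
We claim that it is very likely that $z(G)$ satisfies none. There are $\exp(O(\log^{16}n))$ candidates. Fix one and write it as $a^\top z=0$. Then $a\in\Z_0^V$ has an entry $\pm1$. Choose a prime $q$ between $\frac12\exp(d^{1/5})$ and $\exp(d^{1/5})$, and let $\mathcal Y=\{x\in\mathcal X_q\setminus\{0\}:a^\top x=0\}$. This set has fewer than $q^{n-2}$ elements.

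Suppose that $G$ is connected and $a^\top z=0$. Scale $z$ to an integer vector with coprime entries and reduce it modulo $q$. The result is nonzero and vanishes at $t$, so it is not constant. Its multiples give $q-1$ elements $x\in\mathcal Y$ with $Lx\in\F_q(\be_s-\be_t)$. By Lemma~\ref{lem:mod}, the expected number of such elements is at most $q(1/q+e^{-d/20})\le2$. So this candidate holds with probability at most $2/(q-1)$. Since $d^{1/5}\ge\log^{20}n$, a union bound proves the claim.

Let $\mathcal T$ be the set of graphs on $V$ that have the four properties of Lemma~\ref{lem:typ}, satisfy $\log|I_{\{s,t\}}|\le p^{-1}\log^8n$, and have no short relation. By Theorem~\ref{thm:den} and the claim,
\[
\Pr[G\notin\mathcal T]=O(1/\log n).
\]
We show that distinct graphs in $\mathcal T$ have distinct voltages. Suppose instead that $G\ne H$ are in $\mathcal T$ and have the same voltages $z$. The symmetric matrix $\Delta=L_H-L_G$ is then nonzero and satisfies $\Delta z=0$. Let $r$ be its rank.

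\paragraph{The rank is small}
By Lemma~\ref{lem:typ}(a), applied to both graphs,
\[
\opnorm{L_G^\dagger\Delta}\le20\sqrt{(\log n)/d}\le1/e.
\]
The columns of $\Delta$ lie in $\one^\perp$, so $L_G^\dagger\Delta$ has rank $r$. Let $\mathcal L\subset\one^\perp$ be the lattice generated by $r$ independent columns of $L_G^\dagger\Delta$. By Hadamard's inequality, its covolume in its span is at most $e^{-r}$.

Each $y\in\mathcal L$ has the form $L_G^\dagger a$ with $a\in\Z_0^V$ and $a^\top z=0$. Hence $L_Gy$ is an integer vector, and $y_s-y_t=a^\top z=0$. Reduction modulo $\Z^V+\R\one$ therefore maps $\mathcal L$ into the group $I=I_{\{s,t\}}$ of $G$. The kernel is a sublattice of covolume at most $|I|e^{-r}$.

A basis of this kernel consists of the orthogonal projections onto $\one^\perp$ of integer vectors $k_1,\dots,k_r$. The Gram determinant of $\one,k_1,\dots,k_r$ is a positive integer, and it equals $n$ times the squared covolume of the kernel. So $|I|e^{-r}\ge n^{-1/2}$, and
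\begin{equation}\label{eq:r}
r\le\log|I|+\tfrac12\log n\le2p^{-1}\log^8n.
\end{equation}

\paragraph{Some row is short}
Let $F$ be the graph whose edges lie in exactly one of $G$ and $H$. Let $n_F$ be the number of its non-isolated nodes, and let $D_F$ be the sum of its degrees. Group the non-isolated nodes by their degree in $F$, using the ranges $[k,2k)$ with $k$ a power of two. There are at most $2\log n$ groups. So there are groups $X$ and $Y$, possibly equal, such that the matrix $M$ that agrees with $\Delta$ on $X\times Y$ and vanishes elsewhere has
\begin{equation}\label{eq:dyadic}
\nu(M)\ge\frac{D_F}{4\log^2n}.
\end{equation}
Since $\Delta$ is symmetric, we may assume that the degrees in $X$ lie in $[k,2k)$ and that those in $Y$ are less than $2k$. Every row and column of $M$ then has at most $2k$ nonzero entries, and $M$ has rank at most $r$. So $M$ has complexity at most $4rk$.

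Off the diagonal, $\Delta_{uv}=A^G_{uv}-A^H_{uv}$. Applying Lemma~\ref{lem:typ}(d) to both graphs gives
\[
\nu(M)=\sum_{u\ne v}M_{uv}\big((A^G_{uv}-p)-(A^H_{uv}-p)\big)\le2\sqrt{4rk\,\nu(M)}\,\log n.
\]
Thus $\nu(M)\le16rk\log^2n$. As $k|X|\le D_F$, equations~\eqref{eq:dyadic} and~\eqref{eq:r} yield
\[
|X|\le64\,r\log^4n\le128\,p^{-1}\log^{12}n.
\]
Now Lemma~\ref{lem:typ}(c), again for both graphs, gives
\[
\nu(M)\le8p|X||Y|+4(|X|+|Y|)\log^2n=O(n_F\log^{12}n).
\]
By~\eqref{eq:dyadic}, $D_F/n_F=O(\log^{14}n)$. So some node $v$ has degree between $1$ and $\log^{15}n$ in $F$. At this node,
\[
0=(\Delta z)_v=\sum_w(A^H_{vw}-A^G_{vw})(z_v-z_w)
\]
is a short relation~\eqref{eq:short}. This contradicts $G\in\mathcal T$, so the map $G\mapsto z(G)$ is injective on $\mathcal T$.

\paragraph{Competitors outside $\mathcal T$}
Let $P(H)$ denote the probability that the \ER{} graph equals $H$. Call $G\in\mathcal T$ \emph{ambiguous} if some connected $H\ne G$ has $z(H)=z(G)$ and $P(H)\ge P(G)$. Choose one such $H$ for each ambiguous $G$. Because $z$ is injective on $\mathcal T$, the chosen graphs are distinct and lie outside $\mathcal T$. Therefore
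\[
\sum_{G\text{ ambiguous}}P(G)\le\sum_{H\notin\mathcal T}P(H)=O(1/\log n).
\]
With probability $1-O(1/\log n)$, the random graph is thus in $\mathcal T$ and is not ambiguous. Since $p\le1/2$, the inequality $P(H)\ge P(G)$ holds whenever $H$ has at most as many edges as $G$. For $p=1/2$, it holds for every $H$. This proves Theorem~\ref{thm:main}.

\end{document}
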